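# A Short Proof of the Oracle Property of Penalized Composite Quantile Regression with Grouped Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the root-$n$ consistency and oracle property of the adaptive sup-norm penalized composite quantile regression (ASCQR) estimator of Bang and Jhun (2013), under their conditions on the tuning parameter. The dimension and quantile levels are fixed, and the design is nonrandom and centered with a positive definite limiting Gram matrix. The errors are i.i.d., and their distribution function has a positive derivative at the quantiles used. We compute the mean and variance of the score at a fixed point and then apply the monotonicity of subgradients twice. Exact sparsity and asymptotic normality are read off from a single linear equation. No expansion of the objective function, convexity lemma, argmin theorem or empirical process bound is needed, and the rate of the initial estimator is proved by the same argument.

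**Keywords:** Composite quantile regression, factor selection, monotonicity, oracle property, subgradient.

## 1. Introduction

Let the observations follow the linear model

$$y_i=\mathbf x_i^T\boldsymbol\beta^*+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $\mathbf x_i\in R^p$ and i.i.d. errors having distribution function $F$. Fix levels $0<\tau_1<\dots<\tau_K<1$ and write $\rho_\tau(t)=t(\tau-I(t<0))$. The composite quantile regression (CQR) estimator $\hat{\boldsymbol\beta}^{CQR}$ (Koenker, 1984; Zou and Yuan, 2008) is the slope part of a minimizer of

$$\ell_n(\mathbf b,\boldsymbol\beta)=\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-b_k-\mathbf x_i^T\boldsymbol\beta). \tag{1.2}$$

Zou and Yuan (2008) combined this loss with the adaptive lasso of Zou (2006). Bang and Jhun (2013) introduced a sup-norm version for grouped predictors. Their main theorem is its oracle property: irrelevant groups are estimated as exactly zero with probability tending to one, and the other coefficients have the limit law they would have if the relevant groups were known.

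The usual proof of such a theorem has several stages. One expands the objective function by the identity of Knight (1998), obtains the rate of the initial estimator, and applies a convergence theorem for minimizers of convex processes whose limit may be infinite. Zou and Yuan (2008), Bang and Jhun (2013) and Ciuperca (2016) follow this route. The method of Hjort and Pollard (1993) simplifies the passage to minimizers, using the convexity lemma (Pollard, 1991) and a lemma on the nearness of argmins. In either form, the limit theorem makes the irrelevant coefficients $o_p(n^{-1/2})$, and exact zeros require a further argument.

Zou and Yuan (2008) obtain the zeros from a global Lipschitz bound on the loss. In the notation of Section 2, that argument needs $n^{\gamma/2}\lambda\to\infty$, which is incompatible with $\sqrt n\lambda\to0$ when $\gamma\le1$. Bang and Jhun (2013) compare objective values instead. They treat the penalty as divergent at every nonzero irrelevant coefficient of order at most $n^{-1/2}$, a step that needs further justification for very small coefficients. Hejný *et al.* (2025) study exact pattern recovery for general losses by empirical process methods.

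In this paper we never approximate the objective function. We show directly that the subgradient $\hat{\mathbf s}$ in the optimality condition satisfies

$$\hat{\mathbf s}=\mathbf W_n+H\hat{\mathbf z}+o_p(1),\qquad \hat{\mathbf z}=O_p(1), \tag{1.3}$$

where $\hat{\mathbf z}$ is the rescaled estimation error, $\mathbf W_n$ is the score at the true parameter, and $H$ is positive definite. Each half of (1.3) comes from comparing $\hat{\mathbf s}$ with the score at one other point. The irrelevant rows of (1.3) give sparsity, and the relevant rows give normality. The only outside results used are Chebyshev's inequality, the Lindeberg central limit theorem, and the sum rule for subgradients.

Section 2 states the theorems and credits the ingredients of the proof. Section 3 records a consequence for the two-stage estimator, and Section 4 adds some remarks. The complete proofs are in Section 5.

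## 2. Adaptive Sup-Norm Penalized Composite Quantile Regression (ASCQR)

### 2.1. The ASCQR estimator

Partition the coefficients into $G$ groups $\boldsymbol\beta_{(1)},\dots,\boldsymbol\beta_{(G)}$. Given a fixed $\gamma>0$ and a tuning parameter $\lambda=\lambda_n>0$, the estimator $\hat{\boldsymbol\beta}^{ASCQR}$ is the slope part of a minimizer of

$$\ell_n(\mathbf b,\boldsymbol\beta)+n\lambda\sum_{j=1}^G\big\|\hat{\boldsymbol\beta}^{CQR}_{(j)}\big\|_\infty^{-\gamma}\,\|\boldsymbol\beta_{(j)}\|_\infty. \tag{2.1}$$

We use the conventions $0^{-\gamma}=\infty$ and $\infty\cdot0=0$, so a group whose initial estimate vanishes is constrained to be zero. Both (1.2) and (2.1) define feasible linear programs that are bounded below, so minimizers exist. Any measurable choice of minimizers is allowed.

### 2.2. Theoretical properties

The numbers $p$ and $K$, the groups and $\boldsymbol\beta^*$ do not depend on $n$. Label the groups so that $A=\{j:\boldsymbol\beta^*_{(j)}\ne\mathbf 0\}=\{1,\dots,g\}$. Subscripts $A$ and $A^c$ select the coordinates belonging to the corresponding groups.

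**Condition 1.** The errors are i.i.d. For each $k$ there is a point $b_k^*$ with $F(b_k^*)=\tau_k$ at which $F$ has a derivative $f_k>0$.

**Condition 2.** The nonrandom sequence $\mathbf x_1,\mathbf x_2,\dots$ satisfies $n^{-1}\sum_{i=1}^n\mathbf x_i\to\mathbf 0$ and $n^{-1}\sum_{i=1}^n\mathbf x_i\mathbf x_i^T\to\Sigma$, where $\Sigma$ is positive definite.

Condition 1 follows from Bang and Jhun's assumption of a continuous positive density near each quantile. Condition 2 is their design condition together with the centering assumed in their proof. Their additional assumption that every coefficient in a relevant group is nonzero is not needed.

**Theorem 1. (Root-$n$ consistency)** *Under Conditions 1 and 2, if $\sqrt n\lambda=O_p(1)$, then $\|\hat{\boldsymbol\beta}^{ASCQR}-\boldsymbol\beta^*\|=O_p(n^{-1/2})$.*

**Theorem 2. (Oracle property)** *Under Conditions 1 and 2, if $\sqrt n\lambda\to0$ and $n^{(\gamma+1)/2}\lambda\to\infty$, then*

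*(a) $P(\hat{\boldsymbol\beta}^{ASCQR}_{A^c}=\mathbf 0)\to1$;*

*(b) $\sqrt n(\hat{\boldsymbol\beta}^{ASCQR}_A-\boldsymbol\beta^*_A)\to_d N(\mathbf 0,\sigma^2_{CQR}\Sigma_{AA}^{-1})$, where*

$$\sigma^2_{CQR}=\Big(\sum_{k=1}^Kf_k\Big)^{-2}\sum_{k,k'=1}^K(\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}).$$

These are Theorems 1 and 2 of Bang and Jhun (2013), with a misprinted subscript corrected in each.

The ingredients of the proof have a long history. Asymptotic linearity of a regression score is classical (Jurečková, 1977; Ruppert and Carroll, 1980). The closest precedents for Lemma 2(a) below deduce it from monotonicity or convexity: Brown (1985), Ritov (1987), Bai *et al.* (1992) and Niemiro (1992). We prove the version we need and claim no novelty for its statement. Testing a monotone map at a nearby point is the device of Minty (1962), and rounding a random point to a grid is due to Le Cam (1960). The ray argument in Lemma 2(b) is the subgradient form of a standard convexity argument; compare Lemma 2 of Hjort and Pollard (1993). Deducing sparsity from the optimality conditions follows Zou (2006); see Jiang *et al.* (2026) for a recent use in quantile regression. Our contribution is to arrange these ideas so that one short lemma supplies the initial rate, Theorem 1 and both parts of Theorem 2.

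## 3. Two-Stage Penalized Composite Quantile Regression (TSCQR)

To select variables within groups, Bang and Jhun (2013) also proposed a two-stage estimator. The first stage computes $\hat{\boldsymbol\beta}^{ASCQR}$ with tuning parameter $\lambda_1$. The second stage obtains $\hat{\boldsymbol\beta}^{TSCQR}$ by minimizing

$$\ell_n(\mathbf b,\boldsymbol\beta)+n\lambda_2\sum_{l=1}^p|\hat\beta_l^{ASCQR}|^{-\gamma}|\beta_l|. \tag{3.1}$$

Under our conventions, (3.1) automatically excludes the groups dropped in the first stage. Let $B=\{l:\beta_l^*\ne0\}$.

**Corollary 1.** *Under Conditions 1 and 2, if $\sqrt n\lambda_1=O_p(1)$, $\sqrt n\lambda_2\to0$ and $n^{(\gamma+1)/2}\lambda_2\to\infty$, then*

$$P(\hat{\boldsymbol\beta}^{TSCQR}_{B^c}=\mathbf 0)\to1\quad\text{and}\quad\sqrt n(\hat{\boldsymbol\beta}^{TSCQR}_B-\boldsymbol\beta^*_B)\to_dN(\mathbf 0,\sigma^2_{CQR}\Sigma_{BB}^{-1}).$$

## 4. Concluding Remarks

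The proof does not need to locate the largest coordinate of a group or to account separately for zero residuals, since Lemma 2 applies to every subgradient. The sup-norm enters only through the optimality conditions (5.5). It can be replaced by any fixed norm on each group, with the dual norm in place of $\|\cdot\|_1$.

The argument relies on fixed dimension, because a bounded part of a grid must contain a fixed finite number of points. It makes no claim when $p$ or $K$ grows with $n$.

## 5. Proofs of the Theorems

Let $d=K+p$ and $\phi=\sum_kf_k$, and let $\|\cdot\|$ denote the Euclidean norm or its operator norm. We use the local parameter $\mathbf z=\sqrt n(\mathbf b-\mathbf b^*,\boldsymbol\beta-\boldsymbol\beta^*)\in R^d$. For vectors in $R^d$, the subscripts $(j)$, $A$ and $A^c$ refer to the last $p$ coordinates. Put

$$\boldsymbol\xi_{ik}=n^{-1/2}(\mathbf e_k,\mathbf x_i)\in R^d,\qquad H=\operatorname{diag}(f_1,\dots,f_K,\ \phi\Sigma),$$

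where $\mathbf e_k$ is the $k$th unit vector of $R^K$. The matrix $H$ is positive definite.

Taking successive differences of the convergent sequence $n^{-1}\sum_{i\le n}\|\mathbf x_i\|^2$ shows that $\|\mathbf x_n\|^2/n\to0$, and hence $\max_{i\le n}\|\mathbf x_i\|^2/n\to0$. Condition 2 therefore gives

$$\max_{i,k}\|\boldsymbol\xi_{ik}\|\to0,\qquad\sum_{i,k}\|\boldsymbol\xi_{ik}\|^2=O(1),\qquad\sum_{i,k}f_k\boldsymbol\xi_{ik}\boldsymbol\xi_{ik}^T\to H. \tag{5.1}$$

The loss (1.2) becomes the convex function $L_n(\mathbf z)=\sum_{i,k}\rho_{\tau_k}(\varepsilon_i-b_k^*-\boldsymbol\xi_{ik}^T\mathbf z)$. One of its subgradients at $\mathbf z$ is the score

$$\mathbf S_n(\mathbf z)=\sum_{i,k}\boldsymbol\xi_{ik}\{I(\varepsilon_i\le b_k^*+\boldsymbol\xi_{ik}^T\mathbf z)-\tau_k\}.$$

Adding the subgradient inequalities at two points gives monotonicity:

$$(\mathbf S_n(\mathbf t)-\mathbf s)^T(\mathbf t-\mathbf z)\ge0\qquad\text{for all }\mathbf t,\mathbf z\text{ and all }\mathbf s\in\partial L_n(\mathbf z). \tag{5.2}$$

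Write $\mathbf W_n=\mathbf S_n(\mathbf 0)$ and $\mathbf R_n(\mathbf z)=\mathbf S_n(\mathbf z)-\mathbf W_n-H\mathbf z$.

**Lemma 1.** *Under Conditions 1 and 2, $\mathbf W_n=O_p(1)$, and $\mathbf R_n(\mathbf z)\to_p\mathbf 0$ for each fixed $\mathbf z$.*

**Proof:** For each $k$, the terms of $\mathbf W_n$ are independent with mean zero and total variance at most $\sum_i\|\boldsymbol\xi_{ik}\|^2=O(1)$. This gives the first claim.

By Condition 1 and (5.1), uniformly in $i$ and $k$,

$$\pi_{ik}:=F(b_k^*+\boldsymbol\xi_{ik}^T\mathbf z)-F(b_k^*)=f_k\boldsymbol\xi_{ik}^T\mathbf z+o(\|\boldsymbol\xi_{ik}\|).$$

Hence $\mathbf S_n(\mathbf z)-\mathbf W_n$ has mean $\sum_{i,k}\boldsymbol\xi_{ik}\pi_{ik}\to H\mathbf z$. For each $k$, its terms are independent with total variance at most $\sum_i\|\boldsymbol\xi_{ik}\|^2|\pi_{ik}|\to0$. Chebyshev's inequality gives the second claim. $\square$

**Lemma 2.** *Assume Conditions 1 and 2, and let $\mathbf z_n$ and $\mathbf s_n\in\partial L_n(\mathbf z_n)$ be random vectors.*

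*(a) If $\mathbf z_n=O_p(1)$, then $\mathbf s_n=\mathbf W_n+H\mathbf z_n+o_p(1)$.*

*(b) If $\mathbf s_n^T\mathbf z_n\le a_n\|\mathbf z_n\|$ with $0\le a_n=O_p(1)$, then $\mathbf z_n=O_p(1)$. Here $a_n$ may be infinite with probability tending to zero.*

**Proof:** (a) Let $\mathbf D_n=\mathbf s_n-\mathbf W_n-H\mathbf z_n$ and fix $\delta>0$. We round $\mathbf z_n$ to a grid in the direction of $\mathbf D_n$. Let $\mathbf t_n=\mathbf z_n+\mathbf h_n$ be the point of $\delta\mathbb Z^d$ for which each coordinate of $\mathbf h_n$ lies in $[\delta,2\delta)$ if that coordinate of $\mathbf D_n$ is nonnegative, and in $[-2\delta,-\delta)$ otherwise. Then $\mathbf D_n^T\mathbf h_n\ge\delta\|\mathbf D_n\|$ and $\|\mathbf h_n\|\le2\sqrt d\,\delta$.

Since $\mathbf S_n(\mathbf t_n)-\mathbf s_n=H\mathbf h_n+\mathbf R_n(\mathbf t_n)-\mathbf D_n$, inequality (5.2) says that $\mathbf D_n^T\mathbf h_n\le\mathbf h_n^TH\mathbf h_n+\mathbf R_n(\mathbf t_n)^T\mathbf h_n$. Dividing by $\delta$ gives

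$$\|\mathbf D_n\|\le4d\|H\|\delta+2\sqrt d\,\|\mathbf R_n(\mathbf t_n)\|. \tag{5.3}$$

The grid point $\mathbf t_n$ is $O_p(1)$, so it lies in a fixed finite set with probability as close to one as we wish. Thus $\mathbf R_n(\mathbf t_n)\to_p\mathbf 0$ by Lemma 1. As $\delta$ is arbitrary, $\mathbf D_n\to_p\mathbf 0$.

(b) Let $c>0$ be the smallest eigenvalue of $H$, and put $r_n=(a_n+\|\mathbf W_n\|+1)/c=O_p(1)$. Now let $\mathbf t_n$ be the point nearest to $\mathbf z_n$ in the ball $\{\|\mathbf t\|\le r_n\}$. Part (a), applied to $\mathbf t_n$ and $\mathbf S_n(\mathbf t_n)$, gives $\mathbf R_n(\mathbf t_n)\to_p\mathbf 0$.

On the event $\|\mathbf z_n\|>r_n$ we have $\mathbf t_n=r_n\mathbf u$ with $\mathbf u=\mathbf z_n/\|\mathbf z_n\|$. The hypothesis and (5.2) then give

$$a_n\ge\mathbf s_n^T\mathbf u\ge\mathbf S_n(\mathbf t_n)^T\mathbf u\ge cr_n-\|\mathbf W_n\|-\|\mathbf R_n(\mathbf t_n)\|=a_n+1-\|\mathbf R_n(\mathbf t_n)\|.$$

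Hence $P(\|\mathbf z_n\|>r_n)\le P(\|\mathbf R_n(\mathbf t_n)\|\ge1)\to0$. $\square$

**Proof of Theorem 1:**

In the local parameter, the estimator $\hat{\mathbf z}$ minimizes $L_n+J_n$, where

$$J_n(\mathbf z)=\sum_{j=1}^Gw_j\|\sqrt n\boldsymbol\beta^*_{(j)}+\mathbf z_{(j)}\|_\infty,\qquad w_j=\sqrt n\lambda\big\|\hat{\boldsymbol\beta}^{CQR}_{(j)}\big\|_\infty^{-\gamma}. \tag{5.4}$$

The sum rule states that $\partial(L+J)=\partial L+\partial J$ when $L$ is a finite convex function on $R^d$ and $J$ is a proper convex function (Rockafellar, 1970, Theorem 23.8). So there is $\hat{\mathbf s}\in\partial L_n(\hat{\mathbf z})$, which we take to be of least norm, such that $J_n(\mathbf z)\ge J_n(\hat{\mathbf z})-\hat{\mathbf s}^T(\mathbf z-\hat{\mathbf z})$ for all $\mathbf z$.

Varying only the intercepts in this inequality shows that the first $K$ coordinates of $\hat{\mathbf s}$ vanish. Varying one group arbitrarily, and setting one irrelevant group to zero, give respectively

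$$\|\hat{\mathbf s}_{(j)}\|_1\le w_j\quad(\text{all }j),\qquad-\hat{\mathbf s}_{(j)}^T\hat{\mathbf z}_{(j)}\ge w_j\|\hat{\mathbf z}_{(j)}\|_\infty\quad(j>g). \tag{5.5}$$

Consequently

$$\hat{\mathbf s}^T\hat{\mathbf z}\le a_n\|\hat{\mathbf z}\|,\qquad a_n=\sum_{j\le g}w_j.$$

This derivation is valid for any weights in $[0,\infty]$. With all weights zero, Lemma 2(b) gives $\hat{\boldsymbol\beta}^{CQR}-\boldsymbol\beta^*=O_p(n^{-1/2})$. For the weights in (5.4), it follows that $a_n=\sqrt n\lambda\cdot O_p(1)$, because $\boldsymbol\beta^*_{(j)}\ne\mathbf 0$ for $j\le g$. A second application of Lemma 2(b) gives $\hat{\mathbf z}=O_p(1)$. $\square$

**Proof of Theorem 2:**

We have just shown that $\hat{\mathbf z}=O_p(1)$, so Lemma 2(a) yields

$$\hat{\mathbf s}=\mathbf W_n+H\hat{\mathbf z}+o_p(1)=O_p(1). \tag{5.6}$$

(a) Let $j>g$. If $\hat{\mathbf z}_{(j)}\ne\mathbf 0$, the second inequality in (5.5) forces $w_j\le\|\hat{\mathbf s}_{(j)}\|_1$. The right side is $O_p(1)$ by (5.6), whereas

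$$w_j=n^{(\gamma+1)/2}\lambda\,\big\|\sqrt n\hat{\boldsymbol\beta}^{CQR}_{(j)}\big\|_\infty^{-\gamma}\to_p\infty.$$

Therefore $P(\hat{\mathbf z}_{A^c}=\mathbf 0)\to1$.

(b) By (5.5), $\|\hat{\mathbf s}_A\|_1\le a_n=\sqrt n\lambda\cdot O_p(1)\to_p0$. In view of (a), the rows of (5.6) indexed by $A$ read

$$\phi\,\Sigma_{AA}\hat{\mathbf z}_A=-\frac1{\sqrt n}\sum_{i=1}^n\mathbf x_{i,A}\,\eta_i+o_p(1),\qquad\eta_i=\sum_{k=1}^K\{I(\varepsilon_i\le b_k^*)-\tau_k\}.$$

The $\eta_i$ are i.i.d. and bounded, with mean zero and variance $\sum_{k,k'}(\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'})=\phi^2\sigma^2_{CQR}$. Lindeberg's condition holds because $\max_{i\le n}\|\mathbf x_i\|/\sqrt n\to0$. The right side therefore converges in distribution to $N(\mathbf 0,\phi^2\sigma^2_{CQR}\Sigma_{AA})$. Multiplying by $(\phi\Sigma_{AA})^{-1}$ proves (b). $\square$

**Proof of Corollary 1:**

The two proofs above use the initial estimator only through its root-$n$ consistency, which $\hat{\boldsymbol\beta}^{ASCQR}$ has by Theorem 1. Apply them with this initial estimator, with $\lambda=\lambda_2$, and with every group of size one. $\square$
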